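# The Price of a Toll in the Storage Sharing Economy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms facing time-of-use prices can buy batteries and trade the stored energy in a spot market. Kalathil, Wu, Poolla and Varaiya proved that selfish investment is then socially optimal, provided demands are aligned and the wires between the firms are free to use. They left open the case of a distribution charge proportional to use.

How much efficiency survives such a toll? We measure the mismatch cost: the firms' expected bill, tolls included, in excess of what they would pay if storage could be resized daily. Let $\pi_\delta$ be the peak/off-peak spread and $\pi_s<\pi_\delta$ the daily cost of storage. For aligned demands and a uniform toll $0<\pi_t<\pi_\delta$, we show that the price of anarchy is exactly

$$\min\left\{2,\ 1+\frac{\pi_\delta-\pi_t}{\max\{\pi_s,\ \pi_\delta-\pi_s,\ \pi_t\}}\right\}.$$

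It jumps from 1 to 2 as soon as the toll is positive. The upper bound covers all coarse correlated equilibria, and it is approached by games with a unique pure equilibrium. For tolls below both $\pi_s$ and $\pi_\delta-\pi_s$, two firms suffice to approach the factor 2, and dropping alignment raises the worst case to exactly $\pi_\delta/\pi_t$. We also show that alignment no longer ensures that a pure equilibrium exists.

## I. Tolls in the Sharing Economy

Your battery is half full, and your neighbor's is empty. Why not sell her the rest? Kalathil *et al.* [1] show how well this idea can work. Firms choose their own batteries and trade in a daily spot market. If their demands are *aligned*, the investment game has a unique Nash equilibrium, and a central planner could do no better. But the energy travels over somebody's wires, and that somebody may want to be paid.

### A. Where Tolls Arise

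A utility may charge for each kWh that crosses its feeder. The owner of an industrial park may recover the cost of a private network in the same way. A fixed connection fee leaves the results of [1] intact. A charge proportional to use does not, and its analysis is explicitly left aside in [1, Remark 1]. That charge is our subject.

### B. Challenges to Efficient Investment

A firm that expects to sell prefers a short market, so it holds back capacity. A firm that expects to buy prefers a long market, so it adds capacity. Both drift toward self-sufficiency.

With free wires this is harmless, because only total capacity matters. With a toll, the location of the capacity matters too. The drift is driven by the whole price spread, so it does not weaken as the toll shrinks.

### C. Our Research Contributions

We determine how far the efficiency theorem of [1] extends to tolled networks. Tolls are below the price spread, and uniform unless stated otherwise. We call a positive toll *small* if it is below both the storage cost and the arbitrage margin.

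- *Exact Price of Anarchy:* For aligned demands, we find the worst ratio of equilibrium to optimal mismatch cost for every tariff and toll. It is 2 for every small toll.
- *Loss of Equilibrium:* For every tariff and positive toll, there are two aligned firms with no pure equilibrium.
- *Robust Examples:* For small tolls, the factor 2 is approached by all mixed equilibria of a two-firm game. It is also approached by aligned demands whose distance from independence is of the order of the toll.
- *Loss of Savings:* For small tolls, aligned firms can forfeit almost all achievable arbitrage savings.
- *The Role of Alignment:* For small tolls and unrestricted demands, the price of anarchy is the spread divided by the toll.
- *Tiered Networks:* The bound 2 holds for any number of nested toll zones, if tolls are small and demands are aligned within each zone.

### D. Related Work

Wang *et al.* extend the equilibrium analysis of [1] to multi-period tariffs [2]. Chakraborty *et al.* treat storage sharing as a coalitional game [3]. Khazaei and Zhao obtain parallel existence and efficiency results for renewable producers [4]. Trade carries no toll in these models. Anunrojwong *et al.* [5] and Jiang *et al.* [6] bound the price of anarchy of battery operation, rather than investment.

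The closest work is in inventory theory, where our game is a transshipment game under *dual allocation*. Anupindi *et al.* introduce that model, observe that dual allocation need not induce first-best inventories, and restore them with side payments [7]. Suakkaphong and Dror study uniqueness of equilibrium under such payments [8]. Huang and Sošić give existence conditions under dual allocation and compare it with fixed transfer prices [9]. The decomposition (3) of the social cost is known there; see Hezarkhani *et al.* [10]. So the possibility of inefficiency is not new, but we know of no earlier determination of its worst-case size.

Our upper bounds use deviations that do not depend on the equilibrium, as in Roughgarden's smoothness arguments [11]. They also use standard facts about tail expectations [12], [13].

## II. Problem Formulation

We write $x^+=\max\{x,0\}$. A subscript $c$ denotes a sum over all firms, and a subscript $A$ a sum over the firms in a set $A$.

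There are $n\ge2$ firms. Firm $k$ buys storage capacity $C_k\ge0$ at the daily price $\pi_s$, and fills it at the off-peak price $\pi_\ell$. It then faces a random peak demand $X_k$, which leaves the net deficit $Z_k=X_k-C_k$. The utility sells peak energy at $\pi_h$. Each kWh traded between firms incurs a toll $\pi_t$. Define

$$\pi_\delta=\pi_h-\pi_\ell,\qquad s=\frac{\pi_s}{\pi_\delta},\qquad \gamma=1-s,\qquad \tau=\frac{\pi_t}{\pi_\delta}.$$

Our standing assumptions are these.

- **A.1** Storage and trade can both pay: $0<s<1$ and $0<\tau<1$.
- **A.2** Demands are nonnegative and integrable, and $X_c$ has no atoms.
- **A.3** As in [1], the tariff is fixed, demand is inelastic, storage is ideal, and investments are simultaneous.

Demands are *aligned* if each $M_k=\mathbb E[X_k\mid X_c]$ is a nondecreasing function of $X_c$. This is the condition of [1], stated without derivatives.

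The spot market is competitive. If $Z_c<0$, sellers receive $\pi_\ell$ and buyers pay $\pi_\ell+\pi_t$. If $Z_c>0$, buyers pay $\pi_h$ and sellers receive $\pi_h-\pi_t$. Unsold energy stays in storage and is worth $\pi_\ell$. The expected daily bill of firm $k$ is

$$J_k(C)=\pi_sC_k+\pi_\ell\,\mathbb E X_k+\pi_t\,\mathbb E Z_k^++(\pi_\delta-\pi_t)\,\mathbb E\big[Z_k\mathbf 1\{Z_c>0\}\big].\tag{1}$$

Setting $\pi_t=0$ recovers the game of [1].

A firm able to resize its storage every day would pay $(\pi_\ell+\pi_s)\mathbb E X_k$. Subtract this constant from $J_k$ and divide by $\pi_\delta$. The result is the *mismatch cost*

$$H_k(C)=\tau\,\mathbb E\rho(Z_k)+(1-\tau)\,\mathbb E\big[Z_k(\mathbf 1\{Z_c>0\}-s)\big],\tag{2}$$

where $\rho(z)=z^+-sz\ge0$. Note that $\rho(z)+\rho(-z)=|z|$. The social mismatch cost is

$$H(C)=\sum_kH_k(C)=\tau\sum_k\mathbb E\rho(Z_k)+(1-\tau)\,\mathbb E\rho(Z_c).\tag{3}$$

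Its minimum $H^*$ is positive by A.2.

A *coarse correlated equilibrium* is a random profile $C$, independent of demand, such that $\mathbb E H_k(C)\le\mathbb E H_k(c,C_{-k})$ for all $k$ and $c\ge0$. Pure and mixed Nash equilibria are special cases.

**Remark 1.** As in [1], the social cost is the sum of the firms' costs. Tolls therefore count as a cost. This is appropriate when they are paid to an outside utility or reflect a real cost of delivery. □

## III. Main Results: Any Toll

### A. The Exact Price of Anarchy

Define

$$R=\min\left\{2,\ 1+\frac{1-\tau}{\max\{s,\gamma,\tau\}}\right\}.\tag{4}$$

**Theorem 2.** *Fix $s,\tau\in(0,1)$.*

*(a) If demands are aligned, every coarse correlated equilibrium satisfies $\mathbb E H(C)\le R\,H^*$.*

*(b) For every $\kappa>0$, there is a collection of firms with bounded, aligned demands whose game has exactly one pure Nash equilibrium $C$, and $H(C)\ge(R-\kappa)H^*$.*

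**Example 3.** Suppose $\tau<\min\{s,\gamma\}$. Let $I$ be the indicator of a rare event of probability $a$. Let $U$ be uniform on $[0,1]$ and independent of $I$. For a tiny $\varepsilon>0$, set

$$X_1=1+a-I+\tfrac{\varepsilon}{2}U,\qquad X_2=1-a+I+\tfrac{\varepsilon}{2}U.\tag{5}$$

On rare days, one unit of load moves from firm 1 to firm 2. Demands are aligned, since $M_1=M_2=X_c/2$.

A planner would size the batteries for ordinary days, at about $(1+a,\,1-a)$. One unit is then traded on each rare day, at an expected cost of about $\tau a$. But firm 1 is now a net seller. By shaving $\varepsilon$ off its capacity, it can make the market short every day.

The equilibrium is instead near $(1,1)$. Now $a$ units are traded on ordinary days and $1-a$ on rare days. The cost is about $2\tau a(1-a)$. This is the classical factor 2 between absolute deviation about a mean and about a median. □

**Remark 4.** The total bill is $(\pi_\ell+\pi_s)\mathbb E X_c+\pi_\delta H$, so part (a) also bounds the ratio of bills. Leave out only the unavoidable energy charge $\pi_\ell\mathbb E X_c$. Our examples then give a ratio of bills approaching $2-\tau$ as $s\to0$. The universal constant 2 is thus sharp for this measure too. □

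**Remark 5.** The jump at $\tau=0$ is a jump in the ratio. The absolute loss vanishes with the toll. Under alignment, every coarse correlated equilibrium satisfies

$$\mathbb E H(C)\le H^*+\frac\tau2\sum_k\mathbb E|X_k-M_k|.\qquad\square$$

### B. Existence of Equilibrium

Without a toll, alignment guarantees a pure equilibrium [1]. This guarantee does not extend to any positive toll.

**Theorem 6.** *For all $s,\tau\in(0,1)$, there are two firms with bounded demands and $M_1=M_2=X_c/2$ whose game has no pure Nash equilibrium.*

## IV. Main Results: Small Tolls

Throughout this section the toll is small: $0<\tau<\min\{s,\gamma\}$.

### A. Can the Loss be Avoided?

Could the firms escape the factor 2 by randomizing? Does it require strongly dependent demands? Do the firms at least keep a fixed share of the arbitrage savings

$$\Delta(C)=\pi_h\mathbb E X_c-\sum_kJ_k(C)\,?$$

All three answers are negative.

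**Theorem 7.** *Let the toll be small and let $\kappa>0$. Each of the following occurs for some bounded, aligned demands.*

*(a) There are two firms, a pure Nash equilibrium exists, and every mixed Nash equilibrium has $\mathbb E H(C)\ge(2-\kappa)H^*$.*

*(b) The law of the demands is within total variation distance $\tau/(1-\tau)+\kappa$ of a product law. There is exactly one pure Nash equilibrium, and it has $H(C)\ge(2-\kappa)H^*$.*

*(c) The maximal savings $\Delta^*$ are positive. There is exactly one pure Nash equilibrium, and it has $\Delta(C)\le\kappa\Delta^*$.*

**Remark 8.** Part (b) uses many firms, whose demands behave independently on all but a fraction of about $\tau/(1-\tau)$ of the days. In part (c), $\Delta^*$ is itself small compared with the bill. □

### B. Unaligned Demands

In [1], alignment is needed only for existence. Any pure equilibrium is efficient, whether or not demands are aligned. With a toll, alignment also controls efficiency.

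**Theorem 9.** *Let the toll be small, and do not assume alignment. Every coarse correlated equilibrium satisfies $\mathbb E H(C)\le H^*/\tau$. For every $\kappa>0$, there are bounded demands with exactly one pure Nash equilibrium, and it has $H(C)\ge(1/\tau-\kappa)H^*$.*

**Remark 10.** For convenience, [1] assumes continuously differentiable marginal densities and an aggregate density that is positive on $[0,\infty)$. Our bounded examples do not meet this assumption, but that is not the source of the failures. Theorem 6 and the bound on mixed equilibria in Theorem 7(a) also hold for unbounded demands that meet it. □

## V. Tiered Networks

Tolls may depend on distance. Trade within a building may be cheap, trade along a feeder dearer, and trade across a substation dearer still.

Let $\pi_\delta\tau_{ij}$ be the toll between firms $i$ and $j$, where $0\le\tau_{ij}=\tau_{ji}<1$ and $\tau_{ii}=0$. We call the network *tiered* if $\tau_{ik}\le\max\{\tau_{ij},\tau_{jk}\}$ for all $i,j,k$. For each $r\in[0,1]$, the *zones*

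$$A_r(k)=\{j:\tau_{kj}\le r\}$$

then partition the firms. Assume that no zone total $X_A$ has atoms.

The clearing price at firm $k$ is $\pi_\ell+\pi_\delta\lambda_k$, where

$$\lambda_k=\int_0^1\mathbf 1\{Z_{A_r(k)}>0\}\,dr.$$

We verify this in the Appendix. The mismatch cost becomes

$$H_k(C)=\int_0^1\mathbb E\big[Z_k(\mathbf 1\{Z_{A_r(k)}>0\}-s)\big]\,dr,\tag{6}$$

which reduces to (2) for a uniform toll.

**Theorem 11.** *Consider a tiered network with all $\tau_{ij}\le\min\{s,\gamma\}$. Suppose $\mathbb E[X_k\mid X_A]$ is nondecreasing in $X_A$ for every zone $A$ and every $k\in A$. Then every coarse correlated equilibrium satisfies $\mathbb E H(C)\le2H^*$.*

The losses do not compound across tiers. By Theorem 7(a), the constant cannot be improved for this class of networks.

## VI. Implications for Tariff Design

Take the prices quoted in [1]: $\pi_h=54$, $\pi_\ell=21.5$ and $\pi_s=25$ ¢/kWh. The worst-case ratios for aligned demands are as follows.

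| Toll (¢/kWh) | 0 | (0, 7.5] | 10 | 15 | 20 | 25 | 30 |
|---|---|---|---|---|---|---|---|
| Price of anarchy | 1 | 2 | 1.9 | 1.7 | 1.5 | 1.3 | 1.08 |

Cutting the toll from 7¢ to a tenth of a cent lowers the optimal cost, but leaves the worst-case ratio unchanged. Large tolls have smaller ratios because they leave even a planner little to gain from trade.

Our examples rely on days when the collective demand is far more predictable than its parts. We have not determined the worst case for exactly independent demands, for tiered networks with large tolls, or for networks that are not tiered.

## Appendix: Proofs

### A. Proof of Theorem 2(a)

For $a\in[0,1]$, let $\rho_a(z)=z^+-az$. For an integrable random variable $M$, define

$$D_M(a)=\inf_{c\in\mathbb R}\mathbb E\rho_a(M-c)=\int_{1-a}^1F_M^{-1}(u)\,du-a\,\mathbb E M.$$

The second equality is the standard newsvendor identity [12]. We use three facts.

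- **(D1)** $D_M$ is nonnegative and concave. The infimum is attained at any $c$ with $\mathbb P(M>c)\le a\le\mathbb P(M\ge c)$.
- **(D2)** If $M$ is a conditional expectation of $X$, then $D_M\le D_X$, by Jensen's inequality.
- **(D3)** $D_{M+M'}=D_M+D_{M'}$ when $M$ and $M'$ are nondecreasing functions of one random variable, because their quantiles add [13].

We work with the general form (6), so that the argument also serves Theorem 11. Let $M_{k,r}=\mathbb E[X_k\mid X_{A_r(k)}]$. Let $\mathcal A$ be the set of functions $r\mapsto a_r\in[0,1]$ that satisfy $\int_0^1a_r\,dr=s$ and are constant wherever the partition into zones is constant. Define

$$K_k(a)=\int_0^1D_{M_{k,r}}(a_r)\,dr.$$

**Lemma 12.**

*(i) For each $k$, there are $c_k\ge0$ and $a^k\in\mathcal A$ such that $H_k(c_k,C_{-k})\le K_k(a^k)$ for all $C_{-k}$.*

*(ii) If demands are aligned within each zone, then $H^*\ge\sum_kK_k(a)$ for every $a\in\mathcal A$.*

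*Proof.* (i) Condition the integrand of (6) on $X_{A_r(k)}$. Since $z(i-s)\le\rho(z)$ for $i\in\{0,1\}$, we obtain

$$H_k(c,C_{-k})\le\int_0^1\mathbb E\rho(M_{k,r}-c)\,dr.\tag{7}$$

Let $c_k\ge0$ be a $\gamma$-quantile of the mixture of the laws of the $M_{k,r}$. That is,

$$\int_0^1\mathbb P(M_{k,r}>c_k)\,dr\le s\le\int_0^1\mathbb P(M_{k,r}\ge c_k)\,dr.$$

Some convex combination $a^k$ of the two integrands lies in $\mathcal A$. By (D1),

$$\mathbb E\rho(M_{k,r}-c_k)=D_{M_{k,r}}(a^k_r)+(a^k_r-s)(\mathbb E X_k-c_k).$$

The last term integrates to zero.

(ii) Summing (6) gives $H(C)=\int_0^1\sum_A\mathbb E\rho(Z_A)\,dr$, where $A$ ranges over the zones at level $r$. Replacing $\rho$ by $\rho_{a_r}$ changes the integrand by $(s-a_r)\mathbb E Z_c$, which integrates to zero. Hence

$$H(C)\ge\int_0^1\sum_AD_{X_A}(a_r)\,dr.$$

Now $X_A=\sum_{k\in A}M_{k,r}$. By alignment and (D3), the right side is $\sum_kK_k(a)$. □

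Put $v_k=K_k(a^k)$. By (i), every coarse correlated equilibrium has $\mathbb E H(C)\le\sum_kv_k$. By (ii), it suffices to find a single $a^\circ\in\mathcal A$ with $K_k(a^\circ)\ge v_k/R$ for all $k$.

For a uniform toll, $\mathcal A$ is the segment

$$\{(a,b)\in[0,1]^2:\ \tau a+(1-\tau)b=s\},$$

and $K_k=\tau D_{X_k}(a)+(1-\tau)D_{M_k}(b)$. By (D2) and concavity, $v_k\le D_{X_k}(s)$.

Parametrize the segment affinely by $\theta\in[0,1]$, with $a$ increasing. Then $K_k$ is concave and nonnegative in $\theta$. We claim that

$$K_k(1)\ge(1-u_1)v_k,\qquad K_k(0)\ge(1-u_0)v_k,$$

where

$$u_1=\min\Big\{1,\frac{1-\tau}{\gamma}\Big\},\qquad u_0=\min\Big\{1,\frac{1-\tau}{s}\Big\}.$$

The first claim is trivial if $\tau\le s$. Otherwise, $\theta=1$ is the point $(s/\tau,0)$, and concavity on $[s,1]$ gives

$$K_k(1)\ge\tau\,\frac{1-s/\tau}{1-s}\,D_{X_k}(s)\ge(1-u_1)v_k.$$

The second claim is trivial if $\tau\le\gamma$. Otherwise, $\theta=0$ is the point $(1-\gamma/\tau,1)$, and concavity on $[0,s]$ gives

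$$K_k(0)\ge\tau\,\frac{1-\gamma/\tau}{s}\,D_{X_k}(s)\ge(1-u_0)v_k.$$

Let $\theta^\circ=u_0/(u_0+u_1)$, and let $\theta_k$ correspond to $a^k$. If $\theta_k\le\theta^\circ$, then $\theta^\circ$ is a convex combination of $\theta_k$ and $1$, with weight at most $\theta^\circ$ on $1$. So $K_k(\theta^\circ)\ge(1-\theta^\circ u_1)v_k$. If $\theta_k>\theta^\circ$, the other endpoint gives $K_k(\theta^\circ)\ge(1-(1-\theta^\circ)u_0)v_k$. Both factors equal

$$1-\frac{u_0u_1}{u_0+u_1}=1-\frac{1-\tau}{\max\{s,1-\tau\}+\max\{\gamma,1-\tau\}}=\frac1R.$$

The last equality follows by checking $\tau$ below, between, and above $s$ and $\gamma$. □

*Proof of Remark 5.* By (7) and the subadditivity of $\rho$,

$$H_k(c,C_{-k})\le\mathbb E\rho(M_k-c)+\tau\,\mathbb E\rho(X_k-M_k).$$

The last expectation is $\frac12\mathbb E|X_k-M_k|$, since $X_k-M_k$ has mean zero. Minimize over $c$ and sum over $k$. Finally, $\sum_kD_{M_k}(s)=D_{X_c}(s)\le H^*$ by (D3) and subadditivity. □

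### B. Proof of Theorem 2(b)

Suppose $X_c$ has a piecewise continuous density $f_c$, and $\mu_k(x)=\mathbb E[X_k\mid X_c=x]$ is piecewise continuous. Differentiating (2) gives the marginal benefit of capacity:

$$B_k=-\frac{\partial H_k}{\partial C_k}=\tau\,\mathbb P(X_k>C_k)+(1-\tau)\,\mathbb P(X_c>C_c)-s+(1-\tau)f_c(C_c)\big(\mu_k(C_c)-C_k\big).\tag{8}$$

One-sided derivatives use one-sided limits. At a pure equilibrium, $B_k\le0$ from the right, and $B_k\ge0$ from the left if $C_k>0$. We call the last term of (8) the *price term*.

Our examples are slightly blurred discrete demands. Let $Y$ be a random vector that takes finitely many values, all with positive coordinates. For each value $y$ of $Y_c$, put $m_k(y)=\mathbb E[Y_k\mid Y_c=y]$. Fix one such value $q$, and write

$$m_k=m_k(q),\qquad P^+=\mathbb P(Y_c>q),\qquad P^-=\mathbb P(Y_c\ge q).$$

Call $X=Y+\xi$ an *$\varepsilon$-blur* of $Y$ if $0\le\xi_k\le\varepsilon/n$ and, conditionally on $Y_c$:

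- $\xi$ is exchangeable and independent of $Y$;
- $\xi_c$ has a piecewise continuous density, which is uniform on $[0,\varepsilon]$ when $Y_c=q$.

Unless stated otherwise, we use $\xi_k=\varepsilon U/n$ with $U$ uniform on $[0,1]$ and independent of $Y$. For small $\varepsilon$, the total $X_c$ lies in the disjoint *bands* $[y,y+\varepsilon]$, and $\mu_k(y+z)=m_k(y)+z/n$ there. Let $H_Y$ denote (3) with $Y$ in place of $X$.

**Lemma 13.** *Suppose that for every $k$:*

- ***(L1)*** *$m_k$ is not a value of $Y_k$;*
- ***(L2)*** *$\tau\,\mathbb P(Y_k\ge m_k(y))+(1-\tau)P^+<s$ for $y\ge q$, and $\tau\,\mathbb P(Y_k>m_k(y))+(1-\tau)P^->s$ for $y\le q$;*
- ***(L3)*** *$(m_k(y)-m_k)/(y-q)<1$ for $y\ne q$.*

*Then, for all small $\varepsilon$, an $\varepsilon$-blur of $Y$ has exactly one pure Nash equilibrium $C^\varepsilon$. Moreover, $C^\varepsilon\to m=(m_1,\dots,m_n)$ as $\varepsilon\to0$.*

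*Proof.* Put

$$a_k=\mathbb P(Y_k>m_k),\qquad b_k=\frac{s-\tau a_k}{1-\tau},\qquad p=P^--P^+.$$

By (L1) and (L2), each $b_k$ lies in $(P^+,P^-)$. So does their average $\bar b$. Hence there is a unique $z^*\in(0,\varepsilon)$ with $\mathbb P(X_c>q+z^*)=\bar b$. Define

$$C_k^\varepsilon=m_k+\frac{z^*}{n}+\frac{\varepsilon}{p}(\bar b-b_k).$$

These capacities sum to $q+z^*$, where $f_c=p/\varepsilon$. By (L1), $\mathbb P(X_k>C_k^\varepsilon)=a_k$ for small $\varepsilon$. So $B_k=0$ at $C^\varepsilon$.

*Existence.* Let firm $k$ raise its capacity from $C^\varepsilon_k$. While $C_c$ stays in the band of $q$, every term of (8) is nonincreasing, so $B_k\le0$. Beyond that band, the first three terms sum to at most $\tau a_k+(1-\tau)P^+-s<0$. The price term vanishes outside the bands. In the band of $y>q$, it is nonpositive, because (L3) gives

$$\mu_k(C_c)-C_k=m_k(y)-m_k-(y-q)+O(\varepsilon)<0.$$

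So no increase helps. For a decrease, all these inequalities reverse, with $P^-$ in place of $P^+$. Thus $C^\varepsilon$ is an equilibrium.

*Uniqueness.* Let $C$ be any pure equilibrium.

Suppose $C_c\ge q+\varepsilon$. Let $y\ge q$ be the largest value of $Y_c$ strictly below $C_c$. Some firm has $C_k\ge m_k(y)+(C_c-y)/n>0$, since the two sides have the same sum over $k$. Its price term from the left is nonpositive. For small $\varepsilon$, we also have $\mathbb P(X_k\ge C_k)\le\mathbb P(Y_k\ge m_k(y))$. By (L2), $B_k<0$ from the left, a contradiction.

Suppose $C_c\le q$. Let $y\le q$ be the smallest value with $y+\varepsilon>C_c$. Some firm has $C_k\le m_k(y)+(C_c-y)/n$. Its price term from the right is nonnegative. For small $\varepsilon$, we also have $\mathbb P(X_k>C_k)\ge\mathbb P(Y_k>m_k(y))$. By (L2), $B_k>0$ from the right, again a contradiction.

So $q<C_c<q+\varepsilon$. Now $B_k\le0$ gives

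$$\mu_k(C_c)-C_k\le\frac{\varepsilon}{(1-\tau)p}$$

for every $k$. The left sides sum to zero, so $C=m+O(\varepsilon)$. Hence $C_k>0$, $\mathbb P(X_k>C_k)=a_k$, and $B_k=0$. Summing these equations cancels the price terms and gives $\mathbb P(X_c>C_c)=\bar b$. The individual equations then give $C=C^\varepsilon$. □

We record two consequences. First, $\rho$ is Lipschitz, so for any comparison profile $\hat C\ge0$,

$$\liminf_{\varepsilon\to0}\frac{H(C^\varepsilon)}{H^*}\ge\frac{H_Y(m)}{H_Y(\hat C)}.\tag{9}$$

Second, suppose every $m_k(y)$ is strictly increasing in $y$. Then the blur is aligned for small $\varepsilon$. Condition (L3) holds because the slopes are positive and sum to one. Given (L1), condition (L2) reduces to

$$\tau a_k+(1-\tau)P^+<s<\tau a_k+(1-\tau)P^-.\tag{10}$$

**The construction.** Assume first that $s\le\gamma$. Take $g\in(0,1]$, rationals $0<\beta<\alpha<1$, and $N$ such that $\alpha N$ and $\beta N$ are integers. Let $G$ be an event of probability $g$. There are two groups of $N$ firms.

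- In the first group, a uniformly random set of $\alpha N$ firms each consume one unit.
- In the second group, on $G$ only, a uniformly random set of $\beta N$ firms each consume $(1-\alpha)/\beta$ units.

The random sets are independent of $G$. Every firm also consumes $\eta(1+\mathbf 1_G)$, where $0<\eta<1-\alpha$.

Let $q$ be the total demand on $G$. Then $P^+=0$ and $P^-=g$, and each $m_k(y)$ is strictly increasing. The first group has $m_k=\alpha+2\eta$ and $a_k=\alpha$. The second has $m_k=1-\alpha+2\eta$ and $a_k=g\beta$. So (L1) holds, and (10) becomes

$$\tau\alpha<s<\tau g\beta+(1-\tau)g.\tag{11}$$

Let $\hat C$ give $1+2\eta$ to each firm in the first group and $2\eta$ to each firm in the second. Both $m$ and $\hat C$ have total $q\ge Y_c$. For such profiles,

$$H_Y(C)=s\,\mathbb E(q-Y_c)+\tau\sum_k\mathbb E(Y_k-C_k)^+.$$

As $\eta\to0$, this gives

$$H_Y(m)\to N(1-\alpha)\big[s(1-g)+\tau\alpha+\tau g(1-\beta)\big],$$

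$$H_Y(\hat C)\to N(1-\alpha)\big[s(1-g)+\tau g\big].$$

The ratio in (9) therefore tends to

$$1+\frac{\tau(\alpha-g\beta)}{s(1-g)+\tau g}.$$

The following choices satisfy (11) and drive this ratio to $R$.

| Range | $g$ | $\alpha\uparrow$ | $\beta\downarrow$ | Limit |
|---|---|---|---|---|
| $\tau\le s$ | $1$ | $1$ | $0$ | $2$ |
| $s<\tau\le\gamma$ | $s/(1-\tau)$ | $s/\tau$ | $0$ | $1+(1-\tau)/\gamma$ |
| $\gamma<\tau$ | $1$ | $s/\tau$ | $1-\gamma/\tau$ | $1/\tau$ |

If $s>\gamma$, build the example with $s$ and $\gamma$ interchanged. Then replace $Y_k$ by $L-Y_k$ and $\hat C_k$ by $L-\hat C_k$, for a large constant $L$. This preserves (L1) and strict monotonicity, and turns (10) for $\gamma$ into (10) for $s$. It preserves both costs, because $\rho_s(-z)=\rho_\gamma(z)$. □

*Proof of Remark 4.* In units of $\pi_\delta$, the measure in question is $H+s\,\mathbb E X_c$. Fix $\tau$, and let $s\to0$ in the second row of the table, with $\eta$ negligible. Then $H_Y(\hat C)$ is of order $Ns$, while $s\,\mathbb E Y_c=O(Ns^2)$. The limit in that row tends to $2-\tau$. □

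### C. Proof of Theorem 6

Fix $0<a<\min\{s,\gamma\}$. In (5), replace $\varepsilon U$ by $\xi=\eta V+\varepsilon U$, where $V$ is an independent indicator with mean $s$. We take $\eta$ small, and then $\varepsilon$ much smaller. We still have $M_k=X_c/2$.

Suppose $C$ is a pure equilibrium. Put $x_k=C_k-1$ and $z=x_1+x_2$. Then

$$H_k=\tau\,\mathbb E\rho(Z_k)+(1-\tau)\Gamma_k,\qquad \Gamma_k=\mathbb E\big[(\xi/2-x_k)(\mathbf 1\{\xi>z\}-s)\big].$$

In the gap $\varepsilon<z<\eta$, the indicator equals $V$, so $\Gamma_k=\eta s\gamma/2$.

*Case 1: $z>\eta+\varepsilon$.* Either $x_1>a+(\eta+\varepsilon)/2$ or $x_2>-a+(\eta+\varepsilon)/2$. That firm has $C_k>0$ and $B_k\le\tau a-s<0$, a contradiction.

*Case 2: $z<0$ or $\varepsilon<z<\eta$.* The price term vanishes, and $\mathbb P(X_c>C_c)\ge s$. So $B_k\le0$ forces $\mathbb P(X_k>C_k)\le s$. This gives $x_1>a$ and $x_2>-a$, so $z$ lies in the gap.

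Let firm 1 cut its capacity by $\eta$. The market is then always short, and $\Gamma_1$ falls from a positive value to at most $-\gamma(a-2\eta)$. Meanwhile, $\mathbb E\rho(Z_1)$ rises by at most $\eta$. The deviation is profitable for small $\eta$.

*Case 3: $z\in[0,\varepsilon]$ or $z\in[\eta,\eta+\varepsilon]$.* On at least one side of $C_c$, the density $f_c$ is at least $\min\{s,\gamma\}/\varepsilon$. If this is the right side, apply the first-order condition to the firm with $x_k\le z/2$. Otherwise, apply it from the left to the firm with $x_k\ge z/2$. Either way, $x_k=z/2+O(\varepsilon)$ for both firms. Substitution gives $\Gamma_k=\eta s\gamma/2+O(\varepsilon)$ in both bands.

In the lower band, let firm 1 add $\eta/2$. This moves $z$ into the gap and lowers its cost by $\tau(\gamma-a)\eta/2-O(\varepsilon)$. In the upper band, let firm 2 cut $\eta/2$. This lowers its cost by $\tau(s-a)\eta/2-O(\varepsilon)$. Both gains are positive for small $\varepsilon$. □

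### D. Proof of Theorem 7

**(a)** Use (5) with $a<\min\{s,\gamma\}$. Here $P^+=0$ and $P^-=1$, so (10) holds for a small toll. Lemma 13 gives a pure equilibrium.

Write $x=C_1-1$, $y=1-C_2$ and $z=x-y$. Away from $z\in\{0,\varepsilon\}$, equation (8) gives

$$B_1\le\tau-s+(1-\tau)\Big[\mathbb P(\varepsilon U>z)+\mathbf 1\{0<z<\varepsilon\}\frac{z/2-x}{\varepsilon}\Big],$$

$$B_2\ge-s+(1-\tau)\Big[\mathbb P(\varepsilon U>z)+\mathbf 1\{0<z<\varepsilon\}\frac{z/2+y}{\varepsilon}\Big].$$

If $x>\max\{2\varepsilon,y\}$, the first bracket is nonpositive, so $B_1\le\tau-s<0$. If $y>\max\{2\varepsilon,x-\varepsilon\}$, the second bracket is at least 1, so $B_2\ge\gamma-\tau>0$.

Let $\bar x$ and $\bar y\le1$ be the essential suprema of $x$ and $y$ in a mixed equilibrium. Almost every action played is a best response, so

$$\bar x\le\max\{2\varepsilon,\bar y\},\qquad \bar y\le\max\{2\varepsilon,\bar x-\varepsilon\}.$$

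These inequalities force $\bar x,\bar y\le2\varepsilon$. Thus $C_1\le1+2\varepsilon$ and $C_2\ge1-2\varepsilon$ almost surely.

On these ranges, $\mathbb E\rho(Z_1)$ decreases in $C_1$ because $1-a>s$. Likewise, $\mathbb E\rho(Z_2)$ increases in $C_2$ because $a<s$. Therefore

$$\mathbb E H(C)\ge\tau\,\mathbb E|I-a|-O(\varepsilon)=2\tau a(1-a)-O(\varepsilon).$$

The profile $(1+a,1-a)$ costs $\tau a+O(\varepsilon)$. Choose $a$ small, and then $\varepsilon$ small.

**(b)** Let $n=2N$. Under $\mathbb P_0$, let $I_1,\dots,I_n$ be independent indicators with mean $a\in(0,1)$. Put $Y_k=2-I_k$ for $k\le N$, and $Y_k=2+I_k$ for $k>N$. Define

$$p=\frac{\tau}{1-\tau},\qquad u=\frac{s-\tau}{1-2\tau}.$$

Both lie in $(0,1)$. Now $Y_c-4N$ is a sum of $N$ i.i.d. centered variables with support $\{-1,0,1\}$. By the central and local limit theorems, there are integers $q=4N+O(\sqrt N)$ with

$$\mathbb P_0(Y_c>q)\to u,\qquad \mathbb P_0(Y_c=q)=\Theta(N^{-1/2}).$$

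Give $Y$ the law $(1-p)\,\mathbb P_0+p\,\mathbb P_0(\,\cdot\mid Y_c=q)$. Its conditional laws given $Y_c$ are those under $\mathbb P_0$.

Each $m_k(y)$ is strictly increasing, a strict form of Efron's monotonicity property [14]. To see this, write $Y_k$ as a constant plus an indicator $T_k$. The odds of $T_k=1$ given $T_c=j$ are proportional to

$$\frac{\mathbb P_0(T_c-T_k=j-1)}{\mathbb P_0(T_c-T_k=j)}.$$

This ratio increases strictly in $j$, since the law of a sum of independent indicators is strictly log-concave by Newton's inequalities.

By Hoeffding's inequality, the average of the $I_k$ in either group deviates from $a$ by any fixed amount with exponentially small probability. This survives conditioning on an event of probability $\Theta(N^{-1/2})$. By symmetry within the groups, $\mathbb P_0(I_k=1\mid Y_c=q)\to a$.

So $(m_k,a_k)$ tends to $(2-a,1-a)$ in the first group and to $(2+a,a)$ in the second. Also, $(1-\tau)P^+\to s-\tau$ and $(1-\tau)P^-\to s$. Hence (L1) and (10) hold for large $N$.

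Take $\hat C=(2,\dots,2)$. The aggregate term in (3) is $O(\sqrt N)$ at both $m$ and $\hat C$. Therefore

$$H_Y(m)/N\to2\tau a(1-a),\qquad H_Y(\hat C)/N\to\tau a.$$

It remains to choose the blur. Use $\xi_k=\varepsilon U/n$ when $Y_c=q$, and independent uniform noises on $[0,\varepsilon/n]$ otherwise. Compare the resulting law with the product law that uses $\mathbb P_0$ and independent noises throughout. Off the band of $q$, the former is $1-p$ times the latter. Their total variation distance is thus at most $p+\mathbb P_0(Y_c=q)$. Choose $a$ small, then $N$ large, then $\varepsilon$ small.

**(c)** Use the two-group construction of Appendix B, without reflection. This time, let the first group also be active only on $G$. Then $a_k$ is $g\alpha$ in the first group and $g\beta$ in the second. Condition (10) becomes

$$\tau g\alpha<s<g(1-\tau+\tau\beta).$$

Let $g_0=s/(1-\tau+\tau\beta)<1$. Since $\tau<1/2$, the condition holds for $g$ slightly above $g_0$.

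For a profile with total $q$, the savings under $Y$ are

$$\frac{\Delta}{\pi_\delta}=\mathbb E Y_c-sq-\tau\sum_k\mathbb E(Y_k-C_k)^+.$$

Let $\eta\to0$ and then $g\downarrow g_0$, so that $g-s\to\tau g_0(1-\beta)$. At $m$ and at $\hat C$ respectively, this expression becomes

$$N\big[g-s-\tau g(1-\alpha)(1+\alpha-\beta)\big]\to N\tau g_0\,\alpha(\alpha-\beta),$$

$$N\big[g-s-\tau g(1-\alpha)\big]\to N\tau g_0(\alpha-\beta)>0.$$

The ratio is $\alpha$, which we choose below $\kappa$. Since $\Delta=\pi_\delta(\gamma\,\mathbb E X_c-H)$, the savings under the blur converge to those under $Y$. Lemma 13 completes the proof. □

### E. Proof of Theorem 9

From (2), $H_k(c,C_{-k})\le\mathbb E\rho(X_k-c)$. So every coarse correlated equilibrium has $\mathbb E H(C)\le\sum_kD_{X_k}(s)$. From (3), $H^*\ge\tau\sum_kD_{X_k}(s)$. This proves the upper bound.

For the example, let $V$ take the values $1,0,-1$ with respective probabilities

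$$\frac{s-\tau}{1-\tau},\qquad p=\frac{\tau}{1-\tau},\qquad\frac{\gamma-\tau}{1-\tau}.$$

Let $I$ be an indicator that vanishes unless $V=0$, with $\mathbb P(I=1\mid V=0)=a<1/2$. Take $n=2N>1/a$, and set

$$Y_k=2-I+V/n\quad(k\le N),\qquad Y_k=2+I+V/n\quad(k>N).$$

Then $Y_c=2n+V$. With $q=2n$, we have $m_k=2-a$ in the first group and $m_k=2+a$ in the second. For all firms, $m_k(q\pm1)=2\pm1/n$.

Condition (L1) holds since $1/n<a<1$. Condition (L3) holds since $a+1/n<1$. Because $(1-\tau)P^+=s-\tau$ and $(1-\tau)P^-=s$, condition (L2) asks only that

$$\mathbb P(Y_k\ge m_k(y))<1\ \text{ for } y\ge q,\qquad \mathbb P(Y_k>m_k(y))>0\ \text{ for } y\le q.$$

For $y=q$, these hold because $m_k$ lies strictly between two values of $Y_k$. For $y=q\pm1$, they hold because $Y_k=2$ with positive probability.

Take $\hat C=(2,\dots,2)$. The aggregate term in (3) is at most 1. As $N\to\infty$,

$$H_Y(m)/N\to\tau\,\mathbb E|I-a|=\tau a(1+p-2pa),\qquad H_Y(\hat C)/N\to\tau pa.$$

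The ratio tends to $1+1/p-2a=1/\tau-2a$. Choose $a$ small and $N$ large, and apply Lemma 13 with (9). □

### F. Proof of Remark 10

Let $X$ be either two-firm example. With probability $1/j$, let $X^{(j)}=(S,S)$, where $S$ is standard exponential. Otherwise, let $X^{(j)}=X+(\zeta,\zeta)/j$, where $\zeta$ has a smooth density supported in $[0,1]$. All these choices are independent. The demands $X^{(j)}$ meet the density assumptions of [1], and still satisfy $M_k=X_c/2$.

Since $X_c$ has a bounded density, the costs $H_k^{(j)}$ converge to $H_k$ uniformly on bounded sets. For any demands, Markov's inequality gives

$$H_k(C)\ge sC_k-\mathbb E X_k-\mathbb E X_c,\qquad H_k(0,C_{-k})\le\mathbb E X_k.$$

So all best responses lie in one compact interval, independent of $j$. The costs are continuous, so mixed equilibria exist [15].

Any sequence of equilibria of these games has a subsequence converging weakly to an equilibrium for $X$. The limit is pure if the equilibria are pure. The equilibrium costs and the optimal costs converge as well. Both conclusions therefore pass to $X^{(j)}$ for large $j$, starting from $\kappa/2$ in Theorem 7(a). □

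### G. Proof of Theorem 11

We first verify the prices. Match surpluses to deficits within the smallest zones first. After level $r$, the deficit remaining in zone $A$ is $Z_A^+$. A unit supplied at toll $\tau_{ij}$ remains unmatched for $r<\tau_{ij}$. A unit bought from the utility remains unmatched for all $r\le1$. So tolls and peak premiums, in units of $\pi_\delta$, total

$$\int_0^1\sum_AZ_A^+\,dr=\sum_k\lambda_kZ_k.$$

Also, $0\le\lambda_k\le1$ and $|\lambda_i-\lambda_j|\le\tau_{ij}$. These are the dual constraints of the least-cost dispatch problem. By linear programming duality, the matching is optimal and $\lambda$ gives clearing prices. They are almost surely unique, since the optimal cost is differentiable in $Z$ when no $Z_A$ vanishes.

Now let $T=\max_{i,j}\tau_{ij}\le\min\{s,\gamma\}$. For $r\ge T$ there is a single zone. Take $a^k$ from Lemma 12, and define its reflection

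$$\tilde a_r=1-a_r^k\quad(r<T),\qquad \tilde a_r=\frac{s-\int_0^T(1-a^k_t)\,dt}{1-T}\quad(r\ge T).$$

The numerator lies in $[s-T,s]\subseteq[0,1-T]$, so $\tilde a\in\mathcal A$.

The midpoint $a^\circ=(a^k+\tilde a)/2$ equals $1/2$ for $r<T$, and $(s-T/2)/(1-T)$ for $r\ge T$. It does not depend on $k$. Since $K_k$ is concave and nonnegative, $K_k(a^\circ)\ge K_k(a^k)/2$. By Lemma 12, every coarse correlated equilibrium satisfies

$$\mathbb E H(C)\le\sum_kK_k(a^k)\le2\sum_kK_k(a^\circ)\le2H^*.\qquad\square$$
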